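# DIMENSION-FREE RATES AND EXACT CONSTANTS FOR SPECTRAL PROJECTOR APPROXIMATION UNDER WASSERSTEIN SHIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Topology fixes the exponent at which a narrow Lipschitz factor can approximate a spectral projector, but an exponent does not say how large the error is. For $L$-Lipschitz factors with $m$ columns on $\mathrm{Gr}(k,N)$, recent work found the optimal nominal and Wasserstein-robust rates up to dimension-dependent constants. We strengthen that theorem in two ways. Put $r=m-k+1$ and $\Lambda=\sqrt{m(N-k)}/r$. First, the $r$th root of the optimal risk, over shifts of radius $\varepsilon$ with density ratio at most $M$, is within absolute constants of
$$\min\{1,\ M^{1/r}\Lambda/L,\ \Lambda/L+(\Lambda\varepsilon)^{p/(p+r)}\}.$$
This holds for all dimensions, budgets, radii, caps and transport orders $p$. Second, at fixed dimensions the optimal risk of norm-bounded factors is $1+o(1)$ times the value of a one-dimensional transport problem, uniformly in the cap. The geometry enters through one constant, which is a ratio of Gamma functions for $r\ge2$ and a least area for $r=1$. Closed formulas follow for the nominal risk, the robust-error floor and the transition between the capped and uncapped regimes.

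## 1 INTRODUCTION

A network that predicts an eigenspace often outputs a matrix $W\in\mathbb R^{N\times m}$ and uses $WW^\top$ in place of the rank-$k$ projector $P$. If the eigenspace ranges over $\mathrm{Gr}(k,N)$ and $m<N$, every continuous $W$ misses a target direction somewhere. Anonymous (2027), cited below as [OW], quantified this obstruction. With $r=m-k+1$, its Theorems 1 and 2 give the optimal capped Wasserstein risk as
$$\Theta\big(\min\{ML^{-r},\ L^{-r}+\varepsilon^{pr/(p+r)}\}\big)\tag{1}$$
for fixed dimensions, large $L$ and small $\varepsilon$.

The constants hidden in (1) are far apart. For $N=2k$ and $m=k+1$, the general bounds of [OW] place the coefficient of $L^{-2}$ in the nominal risk between $1/(24\pi k)$ and $2k^2(k^2-1)$. They do not decide whether the problem gets easier or harder as the rank grows. We show that the coefficient is $k(k-1)/6$.

**Setting and rates.** We keep the loss, metric and factor classes of [OW]. Theorem 1 removes the restrictions on the parameters in (1) and identifies the dimension dependence: lengths must be measured in units of $r/\sqrt{m(N-k)}$. Theorem 3 replaces $\Theta$ by an asymptotic equality. For $r\ge2$ its constant is
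$$\kappa_0=\frac{2^r}{r!}\,\frac{\Gamma(\frac{m+1}2)\,\Gamma(\frac{N-k+1}2)}{\Gamma(\frac k2)\,\Gamma(\frac{N-m}2)}.\tag{2}$$
For norm-bounded factors, the best nominal risk and the uncapped robust floor are then asymptotic to
$$\frac{8\kappa_0}{(r+2)(r+4)}\,L^{-r}\qquad\text{and}\qquad \kappa_0^{\frac p{p+r}}\Big(1+\frac pr\Big)^{\frac r{p+r}}\varepsilon^{\frac{pr}{p+r}}.$$

**Relation to earlier works.** From [OW] we take the obstruction on projective slices, the clipped polar factor and the basic transport upper bound. Its lower bound counts only the error that spreads within a slice, which loses both the dimension dependence and the constant.

For $k=1$, a sharp bound on neighborhoods of the defect follows from the waist inequality for odd maps (Akopyan & Karasev, 2018, Theorem 4.1). That inequality concerns spheres. We treat every rank by Morrey's inequality on random slices. Averaging a gradient over random sections is familiar from the Maurey–Pisier proof of concentration.

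Our exact lower bound follows the compactness strategy used for Ginzburg–Landau energies (Alberti et al., 2005; Canevari & Orlandi, 2020). The additional difficulty is that a capped risk need not control the whole defect at any one scale.

The mass of the limiting cycle is estimated by the integral-geometric method of Lê (1993), and we claim no new idea in that step. The pointwise inequality it needs appears for $r=N-k$ in her Proposition 3.4, and for $r=2$ in Cui et al. (2026, Proposition 3.5). The distinction between $r=1$ and $r\ge2$ mirrors the classification of area-minimizing determinantal cones (Kerckhove & Lawlor, 1999; Cui et al., 2026). The number $\kappa_0$ is a normalized volume of a special Schubert variety, computed in codimension one by Bürgisser & Lerario (2020).

**Consequences for neural operators.** All our lower bounds apply to any architecture with the stated output width and Lipschitz constant. At width $m=k$, a budget of order $\sqrt{k(N-k)}$ is needed before the mean error falls to $1/2$. If instead $r$ is proportional to $N$, a budget independent of $N$ already permits error exponentially small in $N$. Extra columns therefore lower the budget at which approximation begins, as well as improving the exponent.

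## 2 APPROXIMATION AND ROBUSTNESS IN ALL DIMENSIONS

Let $1\le k\le m<N$ and $r=m-k+1$. Give $X=\mathrm{Gr}(k,N)$ the principal-angle geodesic metric and Haar probability $\mu$. Write $P(x)$ for the orthogonal projector onto $x$. A factor is a map $W:X\to\mathbb R^{N\times m}$, and its loss and nominal risk are
$$\ell_W=\|WW^\top-P\|_{\rm op}^2,\qquad \mathcal R(W)=\int\ell_W\,d\mu .$$
Lipschitz constants of factors refer to the Frobenius norm. The class $\mathcal W_\le(L)$ consists of the $L$-Lipschitz factors with $\|W\|_F\le\sqrt k$ everywhere. Its fixed-trace subclass $\mathcal W_=(L)$ requires $\|W\|_F=\sqrt k$.

For $p,M\in[1,\infty]$ and $\varepsilon\ge0$, call a probability $\nu$ *feasible* if $\mathsf W_p(\mu,\nu)\le\varepsilon$ and $\nu\le M\mu$. The value $M=\infty$ means that there is no cap. Define
$$\mathcal D(W)=\sup_{\nu\text{ feasible}}\int\ell_W\,d\nu,\qquad \mathcal B(L,\varepsilon,M)=\inf_W\mathcal D(W),$$
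where the infimum runs over the chosen class. Taking $\varepsilon=0$ gives the nominal problem. For $p=\infty$ we read $p/(p+r)=1$ and $1/p=0$. Set
$$\Lambda=\frac{\sqrt{m(N-k)}}r\ge1,\qquad \tau=(\Lambda\varepsilon)^{\frac p{p+r}},\qquad \Psi=\min\Big\{1,\ \frac{M^{1/r}\Lambda}L,\ \frac\Lambda L+\tau\Big\}.$$

**Theorem 1 (Best approximation with absolute constants).** *For both classes and all $1\le k\le m<N$, $L>0$, $\varepsilon\ge0$ and $p,M\in[1,\infty]$,*
$$\tfrac16\,(\Psi/300)^r\ \le\ \mathcal B(L,\varepsilon,M)\ \le\ 128\,(18\Psi)^r.\tag{3}$$
*The lower bound needs no norm constraint. Moreover, every $L$-Lipschitz factor satisfies*
$$\mathcal R(W)\ge1-16\sqrt{L^2+1}/\Lambda.\tag{4}$$

At fixed dimensions, (3) contains (1).

**Corollary 2 (Required Lipschitz budget).** *For $0<\eta\le1/2$, let $L_\eta$ be the infimum of the budgets at which the best nominal risk is at most $\eta$. For both classes, with absolute constants,*
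$$1+L_\eta\asymp\frac{\sqrt{m(N-k)}}{m-k+1}\ \eta^{-1/(m-k+1)}.$$

**Proof idea.** The distance to the defect is 1-Lipschitz on $X$, but its gradient along a random projective slice has size $O(1/\Lambda)$ in $L^{2r}$. Morrey's inequality converts this gain into a lower bound on tube volumes. A max-flow argument then moves mass into the tube without violating the cap. Appendix A gives the details.

### 2.1 EXACT CONSTANTS, TRANSPORT, AND DENSITY CONCENTRATION

The asymptotic value depends on a constant $\kappa$ and a loss profile $\phi$.

For $r\ge2$, let $\kappa=\kappa_0$ from (2). For $r=1$, let $\widetilde X$ be the oriented Grassmannian and put
$$\kappa=\inf_f\frac{2\,\mathrm{area}\{f=0\}}{\mathrm{vol}\,\widetilde X}.\tag{5}$$
Here $f$ ranges over smooth functions on $\widetilde X$ that are odd under orientation reversal and have $0$ as a regular value. Each such zero set bisects $\widetilde X$, so $\kappa>0$. If $k\in\{1,N-1\}$, spherical isoperimetry gives $\kappa=\kappa_0$ again.

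For $\mathcal W_\le$, let $\beta(u)=\min\{u,1\}$. For $\mathcal W_=$ with $k\ge2$, let $\beta(u)=\sqrt k\sin(u/\sqrt k)$ until this first equals $1$, and $\beta(u)=1$ afterwards. In both cases put $\phi=(1-\beta^2)^2$. This function is nonincreasing and vanishes on $[2,\infty)$.

Let $\mathfrak m$ be the measure on $[0,\infty)$ with $\mathfrak m[0,t]=\kappa t^r$. Call $y:[0,\infty)\to[0,\infty)$ *admissible* if
$$y(t)\le t,\qquad y(t)^r-t^r/M\ \text{ is nondecreasing},\qquad \|t-y(t)\|_{L^p(\mathfrak m)}\le\varepsilon.$$
The radial model value is
$$\mathcal E(L,\varepsilon,M)=\sup_{y\text{ admissible}}\int\phi\big(Ly(t)\big)\,d\mathfrak m(t).$$

**Theorem 3 (Exact asymptotics under Wasserstein shifts).** *Fix $k\le m<N$ and $p\in[1,\infty]$. Consider the class $\mathcal W_\le$, or the class $\mathcal W_=$ with $k\ge2$. As $L\to\infty$ and $\varepsilon\to0$ at any relative speed, with $\varepsilon=0$ allowed,*
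$$\sup_{1\le M\le\infty}\left|\frac{\mathcal B(L,\varepsilon,M)}{\mathcal E(L,\varepsilon,M)}-1\right|\longrightarrow0 .$$

Let $t_\varepsilon=\big((p+r)\varepsilon^p/(r\kappa)\big)^{1/(p+r)}$, with $t_\varepsilon=\varepsilon$ for $p=\infty$. Moving the $\mathfrak m$-mass of $[0,t_\varepsilon]$ to the origin uses exactly the transport budget.

**Corollary 4 (Nominal constant, floor and crossover).** *For the class $\mathcal W_\le$, as $L\to\infty$,*
$$\inf_W\mathcal R(W)\sim\frac{8\kappa}{(r+2)(r+4)}L^{-r}.$$
*If $\varepsilon\to0$ and $Lt_\varepsilon\to\infty$, then uniformly in $M$, with $z=\min\{1,LM^{-1/r}t_\varepsilon\}$,*
$$\mathcal B(L,\varepsilon,M)\sim\kappa\min\{t_\varepsilon^r,\ ML^{-r}\}\Big(1-\frac{2r}{r+2}z^2+\frac r{r+4}z^4\Big).$$
*In particular, the uncapped floor is asymptotic to $\kappa t_\varepsilon^r$.*

**Proof idea.** The minimum cut behind Theorem 1 splits the defect of a good factor into two parts, each small at its own scale. Two successive deformations replace the defect by a mod 2 cycle of bounded mass. A limit of these cycles supplies disjoint $r$-dimensional disks centered on the original defect, and the radial transport is run on each disk. The upper bound uses a factor whose last singular value follows $\beta$. Appendix B contains the proofs.

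## 3 WORKED CASES

The table evaluates Corollary 4. All entries are exact.

| domain | $m$ | $r$ | $\kappa$ | $\lim L^r\inf_{\mathcal W_\le(L)}\mathcal R$ |
|---|---|---|---|---|
| $\mathbb{RP}^7$ | 1 | 1 | $32/(5\pi)$ | $256/(75\pi)$ |
| $\mathbb{RP}^7$ | 2 | 2 | $3$ | $1$ |
| $\mathbb{RP}^7$ | 3 | 3 | $32/(3\pi)$ | $256/(105\pi)$ |
| $\mathbb{RP}^7$ | 4 | 4 | $3$ | $1/2$ |
| $\mathrm{Gr}(k,2k)$, $k\ge2$ | $k+1$ | 2 | $k(k-1)/2$ | $k(k-1)/6$ |

The first four limits, multiplied by $\delta^r$ at $\delta=10^{-4}$, agree with the quadrature values for the clipped factor in [OW, Table 6]. The last, at $k=2$, agrees with its formula $\delta^2/3$. Those computations concern one factor, whose Lipschitz constant [OW] bounds by $\sqrt2/\delta$. The sharper bound $\sqrt{1+\delta^{-2}}$ holds by (11) below, and Theorem 3 then shows that no factor in $\mathcal W_\le$ does better to leading order.

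## 4 DISCUSSION AND LIMITATIONS

Theorem 1 determines the $r$th root of the risk up to absolute constants, which we have not optimized. Theorem 3 is exact, but it fixes the dimensions and gives no convergence rate. For $r=1$ and $2\le k\le N-2$, it identifies the constant as the least area (5) without evaluating it. Rank-one factors of fixed trace are covered by Theorem 1 only. Our upper bounds concern Lipschitz function classes and make no claim about a particular architecture or training method.

## A PROOFS OF THE DIMENSION-FREE BOUNDS

Write $d=N-k$, and let $S+t$ be the open $t$-neighborhood of a set $S$. We identify $T_xX$ with $\mathrm{Hom}(x,x^\perp)$ under the Frobenius norm. We use throughout that $\|P(x)-P(x')\|_{\rm op}\le\mathrm{dist}(x,x')$.

### A.1 THE DEFECT AND THE LOSS NEAR IT

A *slice* is a set $Y=\{F\oplus\mathbb Rv:v\in V\setminus0\}$, where $\dim F=k-1$ and $V\subset F^\perp$ has dimension $r+1$. It is isometric to $\mathbb{RP}^r$. Let $E$ be the tautological bundle, and let $\bar w=w_r(E^\perp)\in H^r(X;\mathbb F_2)$. The *defect* of $W$ is the compact set
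$$Z=\{x:\operatorname{rank}P(x)W(x)<k\}.$$

**Lemma 5 (Obstruction and loss profile).** *Let $W$ be $L$-Lipschitz. The class $\bar w$ is nonzero on each slice and vanishes on $X\setminus Z$, so $Z$ meets every slice. With $t=\mathrm{dist}(x,Z)$,*
$$\ell_W(x)\ge\big(1-(L^2+1)t^2\big)_+^2 .\tag{6}$$
*In either class of Theorem 3, $\ell_W(x)\ge\phi(\sqrt{L^2+2}\,t)$.*

*Proof.* The first part is the argument of [OW, Lemma 9]. Off $Z$, the map $PW$ is a surjection from the trivial rank-$m$ bundle onto $E$. Its kernel has rank $r-1$ and total Stiefel–Whitney class $w(E)^{-1}=w(E^\perp)$. Hence $\bar w=0$ there. On a slice, $w(E)$ is $1$ plus the generator of $H^1$, so $\bar w$ is the nonzero $r$th power of that generator.

Take a nearest point $z\in Z$ and a unit vector $v\in z$ with $W(z)^\top v=0$. Then
$$\ell_W(x)^{1/2}\ge v^\top P(x)v-|W(x)^\top v|^2\ge1-t^2-|W(x)^\top v|^2 .$$
Since $|W(x)^\top v|\le Lt$, this proves (6) and the claim for $\mathcal W_\le$.

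For $\mathcal W_=$, we may assume $\phi(\sqrt{L^2+2}\,t)>0$. The image under $W$ of a shortest path from $z$ to $x$ has length at most $Lt$. It lies on the sphere of radius $\sqrt k$ and starts in the linear subspace $\{A:A^\top v=0\}$. Thus $|W(x)^\top v|\le\beta(Lt)$. While $\beta<1$ we have $(\beta^2)'(u)=\sqrt k\sin(2u/\sqrt k)\ge u$, because $k\ge2$. Therefore $\beta(Lt)^2+t^2\le\beta(\sqrt{L^2+2}\,t)^2$. □

### A.2 TUBE VOLUMES FROM RANDOM SLICES

Let $Y$ be a Haar-random slice with uniform probability $\sigma$. For compact $S\subset X$, put $\mathrm{hit}(S)=\mathbb P\{Y\cap S\ne\emptyset\}$.

A uniform point $x$ of $Y$ has law $\mu$. Given $x$, invariance under $O(k)\times O(d)$ shows that
$$T_xY=\{\xi v^\top:\xi\in R\},\tag{7}$$
where $v$ is a uniform unit vector in $x$ and $R$ is an independent uniform $r$-plane in $x^\perp$. For $G\in T_xX$ and real $j\ge2$,
$$\mathbb E|Gv|^j\le\|G\|_F^j\,\mathbb E|v_1|^j.\tag{8}$$
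Indeed, in a basis of singular vectors $|Gv|^2/\|G\|_F^2$ is a convex combination of the $v_i^2$, and Jensen's inequality applies.

**Lemma 6 (Tube lower bound).** *For compact $S\subset X$ and $t>0$,*
$$\mu(S+t)\ge\frac13\Big(\frac{\min\{1,\Lambda t\}}{16}\Big)^r\mathrm{hit}(S).$$
*If $\mathrm{hit}(S)=1$, then $\int\mathrm{dist}(x,S)\,d\mu\le8/\Lambda$.*

*Proof.* Let $u$ be Lipschitz on $X$, with gradient $G$ at a point of differentiability. By (7), $|\nabla_Yu|$ is the length of the projection of $Gv$ onto $R$. By (8) and the moments of the beta distribution, its conditional $2r$th moment is at most
$$\|G\|_F^{2r}\prod_{i=0}^{r-1}\frac{1+2i}{k+2i}\cdot\frac{r+2i}{d+2i}\le\|G\|_F^{2r}\Big(\frac{2r}m\cdot\frac{3r}d\Big)^r .$$
Consequently
$$\mathbb E\int_Y|\nabla_Yu|^{2r}d\sigma\le(6/\Lambda^2)^r\int_X|\nabla u|^{2r}d\mu.\tag{9}$$

Next let $B\subset Y$ be a ball with center $z$ and radius $\rho\le\pi/2$, and let $\sigma_B$ be its uniform probability. Radial contraction toward $z$ by a factor $h\in(0,1]$ has Jacobian at least $h^r$, since $\sin(hs)\ge h\sin s$ on $[0,\pi/2]$. In particular $\sigma(B)\ge(2\rho/\pi)^r$. Integration along rays and Hölder's inequality give Morrey's estimate
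$$\int|u-u(z)|\,d\sigma_B\le\rho\int_0^1\Big(h^{-r}\!\int|\nabla_Yu|^{2r}d\sigma_B\Big)^{\frac1{2r}}dh=2\rho\Big(\int|\nabla_Yu|^{2r}d\sigma_B\Big)^{\frac1{2r}}.\tag{10}$$

Take $u=(1-\mathrm{dist}(\cdot,S)/t)_+$, and suppose $z\in Y\cap S$. Either $\int u\,d\sigma_B\ge1/2$, or the left side of (10) is at least $1/2$. In both cases
$$(2\rho/\pi)^r\le\int_Y\big(2u+(4\rho)^{2r}|\nabla_Yu|^{2r}\big)\,d\sigma .$$
Averaging over $Y$ and using (9) gives
$$(2\rho/\pi)^r\,\mathrm{hit}(S)\le\Big(2+\Big(\frac{96\rho^2}{\Lambda^2t^2}\Big)^r\Big)\mu(S+t).$$
The choice $\rho=\min\{1,\Lambda t\}/10$ proves the first claim.

For the second, apply (10) with $u=\mathrm{dist}(\cdot,S)$, $z\in Y\cap S$ and $\rho=\pi/2$. Jensen's inequality and (9) give $\int u\,d\mu\le\pi\sqrt6/\Lambda<8/\Lambda$. □

### A.3 TRANSPORT UNDER A DENSITY CAP

For an $L$-Lipschitz factor put $a=1/(4\sqrt{L^2+1})$. By (6), $\ell_W\ge1/2$ on $Z+2a$.

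**Lemma 7 (Two-scale splitting).** *Suppose $2\le(b/a)^r\le M$. There are compact sets with $Z=Z^0\cup Z^1$ such that $\mathcal D(W)\ge w/4$ whenever*
$$0<w\le(b/a)^r\mu(Z^0+a)+\mu(Z^1+b)\qquad\text{and}\qquad4b\,w^{1/p}\le\varepsilon .$$

*Proof.* Partition $X$ into finitely many Borel cells of diameter at most $a$, and form a bipartite graph. Every cell $A$ is a source of capacity $\mu(A)$. Every cell $A'$ meeting $Z+a$ is also a sink of capacity $(b/a)^r\mu(A')$. Join a source to a sink if their distance is at most $a+b$. By the max-flow min-cut theorem, the largest flow equals the least total capacity of a vertex cover. Fix such a cover.

Put $z\in Z$ in $Z^0$ if all sinks meeting the open ball $B(z,a)$ belong to the cover, and in $Z^1$ otherwise. In the second case every source meeting $B(z,b)$ is joined to a sink outside the cover, so that source belongs to the cover. The largest flow is therefore at least $(b/a)^r\mu(Z^0+a)+\mu(Z^1+b)$. Replacing $Z^0,Z^1$ by their closures does not change these neighborhoods.

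Scale the flow down to total mass $w/2$, and realize it as a measure $\gamma$ on $X\times X$ using products of normalized restrictions of $\mu$. Its marginals satisfy $\gamma_1\le\mu/2$ and $\gamma_2\le(b/a)^r\mu/2$. It moves points by at most $3a+b\le4b$, into $Z+2a$. Thus $\nu=\mu-\gamma_1+\gamma_2$ is feasible, and $\int\ell_W\,d\nu\ge w/4$. □

### A.4 THE SMALLEST SINGULAR VALUE AND A FIXED-TRACE FACTOR

Fix $U\in\mathbb R^{N\times m}$ with orthonormal columns. Let $s(x)=\sigma_k(P(x)U)$, a 1-Lipschitz function.

**Lemma 8 (Small-ball law).** *The law of $s$ has a continuous density on $(0,1)$ that is asymptotic to $r\kappa_0t^{r-1}$ as $t\downarrow0$. For all $t\ge0$, $\mu\{s\le t\}\le(4.5\,\Lambda t)^r$.*

*Proof.* We argue as Edelman (1988) does for Wishart matrices. Put $l=\min\{k,N-m\}$, $n_2=\max\{k,N-m\}$ and $n_1=N-n_2$, so that $n_1-l=r-1$. Let $u_1<\dots<u_l$ be the squared sines of the principal angles between $x$ and $\ker U^\top$. Then $s^2=u_1$. The $u_i$ are the eigenvalues of a real matrix beta variable, with density (Muirhead, 1982, Theorem 3.3.4)
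$$c_{l,n_1,n_2}\prod_iu_i^{\frac{n_1-l-1}2}(1-u_i)^{\frac{n_2-l-1}2}\prod_{i<j}(u_j-u_i),\qquad c_{l,n_1,n_2}=\prod_{i=0}^{l-1}\frac{\sqrt\pi\,\Gamma(\frac{n_1+n_2-i}2)}{\Gamma(\frac{n_1-i}2)\Gamma(\frac{n_2-i}2)\Gamma(\frac{l-i}2)}.$$
Bound $u_j-u_1$ by $u_j$ and integrate over $0<u_2<\dots<u_l<1$. The density of $u_1$ is then at most $u_1^{r/2-1}(1-u_1)^{-1/2}$ times
$$\frac{c_{l,n_1,n_2}}{c_{l-1,n_1+1,n_2-1}}=\frac{\sqrt\pi\,\Gamma(\frac{m+1}2)\Gamma(\frac{d+1}2)}{\Gamma(\frac k2)\Gamma(\frac{N-m}2)\Gamma(\frac r2)\Gamma(\frac{r+1}2)}=\frac{r\kappa_0}2 .$$
Dominated convergence gives continuity, and asymptotic equality at $0$. Integration gives
$$\mu\{s\le t\}\le\kappa_0(\arcsin t)^r\le\kappa_0(\pi t/2)^r\qquad(t\le1).$$
Finally, $\Gamma(z+\frac12)\le\sqrt z\,\Gamma(z)$ yields $\kappa_0\le(md)^{r/2}/r!\le(e\Lambda)^r$, and $\pi e/2<4.5$. □

Following [OW], let $F_\delta=\mathrm{clip}(PU/\delta)$, where clip replaces each singular value by its minimum with $1$. This operation is the Frobenius projection onto a convex set, so it is 1-Lipschitz. Hence $\mathrm{Lip}(F_\delta)\le\sqrt2/\delta$.

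Along a unit-speed path, choose an orthonormal frame $V$ of $x$ with $V^\top\dot V=0$ and $\|\dot V\|_F=1$. Then $F_\delta=V\,\mathrm{clip}(V^\top U/\delta)$, and the two terms of its derivative are orthogonal. This gives also
$$\mathrm{Lip}(F_\delta)\le\sqrt{1+\delta^{-2}}.\tag{11}$$

We modify the normalization of [OW] so that it loses no factor depending on $k$. Put
$$U_*=\sqrt{k/m}\,U,\qquad h=\|F_\delta\|_F/\sqrt k,\qquad A=F_\delta+(1-h)U_*,\qquad \overline F_\delta=\sqrt k\,A/\|A\|_F .$$
Since $\langle F_\delta,U\rangle=\langle F_\delta,PU\rangle\ge0$, we have $\|A\|_F^2\ge k(h^2+(1-h)^2)\ge k/2$. Also $\mathrm{Lip}(A)\le2\,\mathrm{Lip}(F_\delta)$ and $\|A\|_{\rm op}\le2$. The normalization multiplies these last two bounds by at most $\sqrt2$. Where $s\ge\delta$, we have $h=1$ and the factor is exact. Thus
$$\overline F_\delta\in\mathcal W_=(4/\delta),\qquad\ell_{\overline F_\delta}\le64\cdot\mathbf 1_{\{s\le\delta\}}.\tag{12}$$

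We also use the transport estimate of [OW, Lemma 13]. Suppose $\zeta\ge0$ is 1-Lipschitz and $\mu\{\zeta\le t\}\le(Ct)^j$ for all $t\ge0$. Splitting a coupling at displacement $t>0$ and applying Markov's inequality shows that every feasible $\nu$ satisfies
$$\nu\{\zeta\le\delta\}\le\min\big\{1,\ M(C\delta)^j,\ (C(\delta+t))^j+(\varepsilon/t)^p\big\}.\tag{13}$$
If $p=\infty$ or $\varepsilon=0$, take $t=\varepsilon$ and omit the last summand.

### A.5 PROOF OF THE DIMENSION-FREE LAW

*Proof of Theorem 1.* For the upper bound, use (12) with $\delta=4/L$. By Lemma 8 and (13) with $t=\tau/\Lambda$, every feasible $\nu$ has $\nu\{s\le\delta\}\le2(18\Psi)^r$.

For the lower bound, let $0<c\le1/6$ and $b=c\Psi/\Lambda$. We have
$$a\ge\tfrac16\min\{1,1/L\},\qquad b\le\tfrac16\min\{1,M^{1/r}/L\}.$$
If $b>3a$, these inequalities force $L>1$ and $\Psi>3\Lambda/L$, whence $\tau\ge2\Psi/3$. We record the consequence, which is used again in Appendix B:
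$$b>3a\quad\Longrightarrow\quad2\le(b/a)^r\le M\ \text{ and }\ \Lambda\varepsilon\ge(2\Psi/3)^{1+r/p}.\tag{14}$$

Now take $c=1/6$. If $b\le3a$, then $\min\{1,\Lambda a\}\ge\Psi/18$, and Lemma 6 gives
$$\mathcal D(W)\ge\mathcal R(W)\ge\tfrac12\mu(Z+a)\ge\tfrac16(\Psi/288)^r .$$
If $b>3a$, apply Lemma 7. Since $\mathrm{hit}(Z^0)+\mathrm{hit}(Z^1)\ge1$ and $\Lambda a\le\Lambda b\le1$, Lemma 6 gives
$$(b/a)^r\mu(Z^0+a)+\mu(Z^1+b)\ge w:=\tfrac13(\Psi/96)^r .$$
By (14), $4bw^{1/p}\le\varepsilon$. Hence $\mathcal D(W)\ge w/4$, which completes the proof of (3).

Finally, (4) follows from (6), the inequality $(1-u^2)_+^2\ge1-2u$, and the second part of Lemma 6. □

*Proof of Corollary 2.* By (3), the budget $L=2304\Lambda\eta^{-1/r}$ suffices. Conversely, suppose the best nominal risk at budget $L$ is at most $\eta$. Then (4) gives $1+L\ge\Lambda/32$, which settles the case $\eta^{-1/r}\le1800$. In the other case, (3) gives $\min\{1,\Lambda/L\}\le1800\eta^{1/r}<1$, so $L\ge\Lambda\eta^{-1/r}/1800$. □

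## B EXACT ASYMPTOTICS: CONSTRUCTIONS AND PROOFS

The dimensions and $p$ are now fixed. Put $n=\dim X=kd$ and $q=n-r$, and let $\omega_j$ be the volume of the Euclidean unit $j$-ball. The letter $K$ denotes constants independent of $L$, $\varepsilon$ and $M$.

### B.1 THE RADIAL MODEL

**Lemma 9 (Scaling and localization).** *The value $\mathcal E$ is positive, finite and nondecreasing in $\varepsilon$. For $\lambda\ge1$, replacing $\kappa$ by $\lambda\kappa$ multiplies it by at most $\lambda$, and*
$$\mathcal E(\lambda L,\lambda^{-1-r/p}\varepsilon,M)=\lambda^{-r}\mathcal E(L,\varepsilon,M).\tag{15}$$
*Every admissible $y$ has $\phi(Ly(t))=0$ for $t>t_\varepsilon+2/L$.*

*Proof.* The identity is admissible, which gives positivity. A map admissible for $\lambda\kappa$ is admissible for $\kappa$. The substitution $y(t)\mapsto y(\lambda t)/\lambda$ gives (15).

Suppose $y(t_*)<2/L$ for some $t_*>t_\varepsilon+2/L$. Since $y$ is nondecreasing, $t-y(t)\ge t-2/L$ on $[2/L,t_*]$. The density of $\mathfrak m$ is nondecreasing, so
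$$\|t-y\|_{L^p(\mathfrak m)}\ge\|t\,\mathbf 1_{[0,t_*-2/L]}\|_{L^p(\mathfrak m)}>\varepsilon .$$
This contradiction proves the last claim and finiteness. □

*Proof of Corollary 4, given Theorem 3.* At $\varepsilon=0$ we have $y(t)=t$ almost everywhere, and
$$\int_0^1(1-u^2)^2ru^{r-1}du=\frac8{(r+2)(r+4)}.$$
In general put $I(t)=\int_0^t\phi(LM^{-1/r}u)\,d\mathfrak m(u)$. The map equal to $M^{-1/r}t$ on $[0,t_\varepsilon]$ and to $t$ afterwards is admissible. Every admissible map satisfies $y(t)\ge M^{-1/r}t$. By Lemma 9 and the monotonicity of $\phi$,
$$I(t_\varepsilon)\le\mathcal E\le I(t_\varepsilon+2/L)\le\big(1+2/(Lt_\varepsilon)\big)^rI(t_\varepsilon).$$
Evaluating $I(t_\varepsilon)$ gives the stated formula. □

### B.2 THE MASS OF THE OBSTRUCTION CLASS

Chains below are compactly supported flat chains mod 2 for which the chain and its boundary have finite mass $\mathbf M$. We use three classical facts (Fleming, 1966; Federer, 1969, §§4.2.9, 4.2.26 and 4.4).

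- **Compactness.** Such chains are rectifiable and compute $H_*(X;\mathbb F_2)$. Mass is lower semicontinuous under flat convergence. A sequence of cycles in $X$ with bounded mass has a subsequence of the form $T_j=T+\partial R_j$ with $\mathbf M(R_j)\to0$.
- **Deformation.** For $h>0$, a $q$-chain $T$ in Euclidean space can be written as $T=A+Q+\partial R$. Here $A$ is a sum of distinct $q$-faces of a cubical grid of mesh $h$, and $\mathbf M(Q)\le Kh\,\mathbf M(\partial T)$. The chains $A,Q,R$ lie within $Kh$ of $\operatorname{spt}T$.
- **Slicing.** Let $f$ be 1-Lipschitz. For almost every $t$, the chain $\langle R,t\rangle=\partial(R\llcorner\{f\le t\})+(\partial R)\llcorner\{f\le t\}$ is supported in $\operatorname{spt}R\cap\{f=t\}$. Moreover $\int_{t_1}^{t_2}\mathbf M\langle R,t\rangle\,dt\le\mathbf M(R\llcorner\{t_1<f<t_2\})$.

**Lemma 10 (Mass lower bound).** *Every $q$-cycle $T$ Poincaré dual to $\bar w$ satisfies $\omega_r\mathbf M(T)\ge\kappa\,\mathrm{vol}\,X$.*

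*Proof for $r\ge2$.* We may assume that $T$ has least mass in its class. It is then stationary. By the monotonicity formula (Simon, 1983, §17), $\Sigma=\operatorname{spt}T$ is rectifiable with $\mathcal H^q(\Sigma)=\mathbf M(T)$. It meets every slice, since the intersection number is $1$ by Lemma 5.

The Poincaré formula for rectifiable sets in a homogeneous space (Brothers, 1966; see also Howard, 1993) reads
$$\mathbb E\,\#(Y\cap\Sigma)=\frac{|\mathbb{RP}^r|}{\mathrm{vol}\,X}\int_\Sigma J\,d\mathcal H^q .$$
Here $J(x)$ is the mean absolute determinant of the orthogonal projection from the random plane (7) to the normal space of $\Sigma$ at $x$.

Let $G_1,\dots,G_r$ be an orthonormal basis of that normal space. Averaging first over $R$ gives
$$J=c\,\mathbb E|G_1v\wedge\dots\wedge G_rv|,\qquad c=\frac{|\mathbb{RP}^d|}{|\mathbb{RP}^r|\,|\mathbb{RP}^{d-r}|}.$$
The constant $c$ depends only on $d$ and $r$. Its value follows from the same formula applied to complementary projective subspaces of $\mathbb{RP}^d$. Hadamard's inequality, Hölder's inequality and (8) give
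$$J\le c\,\mathbb E|v_1|^r=c\,\frac{\Gamma(\frac{r+1}2)\Gamma(\frac k2)}{\sqrt\pi\,\Gamma(\frac{m+1}2)} .$$
This is where $r\ge2$ is needed. Using $|\mathbb{RP}^j|=\pi^{(j+1)/2}/\Gamma(\frac{j+1}2)$ and the duplication formula, we conclude that
$$\frac{\omega_r\mathbf M(T)}{\mathrm{vol}\,X}\ge\frac{\omega_r|\mathbb{RP}^{d-r}|}{|\mathbb{RP}^d|\,\mathbb E|v_1|^r}=\kappa_0 .$$

*Proof for $r=1$.* We approximate $T$ by competitors in (5). Any one competitor $f_0$ is a section of $\det E$, so its zero set in $X$ is dual to $\bar w$. This zero set differs from $T$ by the boundary of a measurable set. Reverse the sign of $\operatorname{sign}f_0$ over that set. The result is an odd function $u:\widetilde X\to\{\pm1\}$ for which $\{u=1\}$ has perimeter $\mathsf P=2\mathbf M(T)$.

Averaging $u$ over small rotations gives smooth odd functions $u_j\to u$ in $L^1$, with $|u_j|\le1$ and $\int|\nabla u_j|\le2\mathsf P$. Let $\mathsf P_j(t)$ be the perimeter of $\{u_j>t\}$. The coarea formula gives $\int_{-1}^1\mathsf P_j\le2\mathsf P$, and lower semicontinuity gives $\liminf_j\mathsf P_j(t)\ge\mathsf P$ for $|t|<1$. Hence $\mathsf P_j\to\mathsf P$ in $L^1(-1,1)$.

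Let $g$ be a standard Gaussian $k$-form on $\mathbb R^N$, regarded as an odd function on $\widetilde X$. Its variance is identically $1$, so $g(x)$ and $\nabla g(x)$ are independent. For $\eta>0$, Sard's theorem shows that $u_j+\eta g$ is almost surely a competitor in (5). Let $\varphi_\eta$ be the $N(0,\eta^2)$ density. The Kac–Rice formula (Azaïs & Wschebor, 2009, Chapter 6) gives
$$\mathbb E\,\mathrm{area}\{u_j+\eta g=0\}=\int\varphi_\eta(u_j)\,\mathbb E|\nabla u_j+\eta\nabla g|\le\int_{-1}^1\varphi_\eta\mathsf P_j\,dt+K\!\int\eta\,\varphi_\eta(u_j).$$
The upper limit as $j\to\infty$ is at most $\mathsf P+Ke^{-1/(2\eta^2)}$. Letting $\eta\to0$ yields $\kappa\le2\mathsf P/\mathrm{vol}\,\widetilde X=\omega_1\mathbf M(T)/\mathrm{vol}\,X$. □

### B.3 PROJECTIONS OF A DEFECT WITH TWO SCALES

**Lemma 11 (Large projections).** *Let $Z_j\subset X$ be compact, with $\bar w$ vanishing on $X\setminus Z_j$. Suppose $Z_j$ is covered by at most $Ka_j^{-q}$ balls of radius $2a_j$ together with at most $Kb_j^{-q}$ balls of radius $2b_j$, where $a_j\le b_j\to0$. Then there is a subsequence with the following property.*

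*For every $\lambda>1$ there are finitely many closed balls $B_i$, with pairwise disjoint neighborhoods carrying $\lambda$-bi-Lipschitz charts $(\pi_i,\pi_i')$ into $\mathbb R^q\times\mathbb R^r$, such that*
$$\liminf_j\ \omega_r\sum_i|\pi_i(Z_j\cap B_i)|>\lambda^{-1}\kappa\,\mathrm{vol}\,X .$$
*Here $|\cdot|$ is Lebesgue measure on $\mathbb R^q$.*

*Proof.* If $q=0$, choose a convergent subsequence of points $z_j\in Z_j$ and one chart around the limit. Lemma 10, applied to a point, gives the claim. Assume from now on that $q\ge1$.

*Cycles near the defect.* Fix $j$ and omit it from the notation. Lift $\bar w$ to $H^r(X,X\setminus Z;\mathbb F_2)$. Excision and cap product with the fundamental class give a $q$-dimensional homology class in each neighborhood of $Z$, compatibly with inclusions. Thus for $0<\delta\le a$ there are Lipschitz cycles $S_\delta$ in $Z+\delta$, dual to $\bar w$ in $X$ and mutually homologous in $Z+a$.

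*A cycle of bounded mass.* Fix a Riemannian embedding of $X$ in Euclidean space. Deform $S_a$ at mesh $a$ to a grid cycle $A$. Let $f$ be the Euclidean distance to the centers of the balls of radius $2b$.

For a suitable constant $K_1$, each face of $A$ meeting $\{f>K_1b\}$ lies within $Ka$ of the center of a ball of radius $2a$. There are at most $Ka^{-q}$ such faces, so
$$\mathbf M(A\llcorner\{f>K_1b\})\le K .$$
If there are no balls of radius $2b$, this already bounds the mass of $A$. Otherwise, slicing gives $t\in(K_1b,2K_1b)$ such that $A_1=A\llcorner\{f\le t\}$ has $\mathbf M(\partial A_1)\le K/b$.

Deform $A_1$ at mesh $b$, writing $A_1=A_2+Q+\partial R$. Then $\mathbf M(Q)\le K$. Also $\mathbf M(A_2)\le K$, because $A_2$ has at most $Kb^{-q}$ faces. Hence the cycle
$$A+\partial R=(A-A_1)+A_2+Q$$
has mass at most $K$.

Apply the nearest-point retraction onto $X$ and restore the index. For large $j$ we obtain cycles $T_j$ with
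$$\mathbf M(T_j)\le K,\qquad T_j=S_{j,\delta}+\partial R_{j,\delta},\qquad\operatorname{spt}R_{j,\delta}\subset\Omega_j .$$
Here $\Omega_j$ is the union of the closed covering balls enlarged by a fixed factor. It does not depend on $\delta$. The sum of the $(q+1)$st powers of its radii is at most $Kb_j$.

*Choice of charts.* Pass to a subsequence with $T_j=T+\partial R_j$ and $\mathbf M(R_j)\to0$. The cycle $T$ is rectifiable and dual to $\bar w$. At almost every point $x$ of $T$, it coincides in $B(x,t)$ with a $C^1$ submanifold up to mass $o(t^q)$. Use normal coordinates at $x$, and let $\pi$ be the projection onto the tangent plane of that submanifold.

Given $\eta>0$, the Vitali–Besicovitch covering theorem yields finitely many disjoint closed balls $B_i=\overline B(x_i,\rho_i)$, small enough for the charts to be $\lambda$-bi-Lipschitz near them, with
$$\sum_i\omega_q\rho_i^q\ge(1-\eta)\mathbf M(T),\qquad\mathbf M\big(\pi_{i\#}(T\llcorner\overline B(x_i,t))\big)\ge(1-\eta)\omega_qt^q\quad(t\le\rho_i).$$

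*Return to the defect.* Fix $i$ and slice by the distance to $x_i$. Every $(q+1)$-chain in $\mathbb R^q$ is zero. Therefore any $(q+1)$-chain $R$ in $X$ satisfies
$$\pi_{i\#}\big((\partial R)\llcorner\overline B(x_i,t)\big)=\pi_{i\#}\langle R,t\rangle$$
for almost every $t\le\rho_i$. Apply this to $T=S_{j,\delta}+\partial R_{j,\delta}+\partial R_j$. A mod 2 $q$-chain in $\mathbb R^q$ has mass at most the measure of its support, so
$$(1-\eta)\omega_qt^q\le|\pi_i(\overline{Z_j+\delta}\cap B_i)|+|\pi_i(\Omega_j\cap\partial B(x_i,t))|+K\,\mathbf M\langle R_j,t\rangle .$$

Let $\delta\to0$ along a sequence. By compactness, the first term decreases to $|\pi_i(Z_j\cap B_i)|$. A ball of radius $\rho$ contributes at most $K\rho^q$ to the second term, and only for $t$ in an interval of length $2\rho$. The integral in $t$ of the last two terms is thus at most $K(b_j+\mathbf M(R_j))$, which tends to zero.

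Average over $t\in((1-\eta)\rho_i,\rho_i)$ and sum over $i$. This gives
$$\liminf_j\sum_i|\pi_i(Z_j\cap B_i)|\ge(1-\eta)^{q+2}\mathbf M(T).$$
For small $\eta$, Lemma 10 finishes the proof. □

### B.4 THE TRANSPORT LOWER BOUND

*Proof of the lower bound in Theorem 3.* Take any sequence $L_j\to\infty$, $\varepsilon_j\to0$, $M_j\in[1,\infty]$. Choose factors $W_j$ in the given class with $\mathcal D(W_j)/\mathcal B(L_j,\varepsilon_j,M_j)\to1$. It suffices to find a subsequence along which $\liminf\mathcal D(W_j)/\mathcal E(L_j,\varepsilon_j,M_j)\ge1$. We omit the index $j$.

*The defects satisfy the hypotheses of Lemma 11.* Theorem 1 gives $\mathcal D(W)\le K_0\Psi^r$. Choose $c\le1/6$ with
$$4c(5K_0)^{1/p}\le(2/3)^{1+r/p},$$
and let $a$ and $b=c\Psi/\Lambda$ be as in Appendix A. Both tend to zero.

If $b\le3a$, then $\mu(Z+a)\le2\mathcal D(W)\le Ka^r$. In this case take $Z^0=Z$ and $Z^1=\emptyset$, and reset $b=a$.

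If $b>3a$, take the splitting of Lemma 7. By (14), the mass $w=5K_0\Psi^r$ meets the transport condition of that lemma. Since $\mathcal D(W)<w/4$, it must violate the other condition, so
$$(b/a)^r\mu(Z^0+a)+\mu(Z^1+b)<5K_0\Psi^r\le Kb^r .$$

In both cases $\mu(Z^0+a)\le Ka^r$ and $\mu(Z^1+b)\le Kb^r$. A maximal $2a$-separated subset of $Z^0$ therefore has at most $Ka^{-q}$ points. The same argument at scale $b$ applies to $Z^1$. These points are the centers of the required cover.

*The coupling.* Pass to the subsequence of Lemma 11, and fix $\lambda>1$ and the corresponding charts. For each $\xi\in\pi_i(Z\cap B_i)$, let $z_i(\xi)$ be the point of $Z\cap B_i$ over $\xi$ with lexicographically least coordinates. This is a Borel selection. In the $i$th chart consider the disks
$$\{\xi\}\times\overline B\big(\pi_i'(z_i(\xi)),\ t_\varepsilon+2/L\big).$$
They are pairwise disjoint. Their radius tends to zero, so eventually they lie inside the charts.

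In each chart, $\mu$ has density at least $\lambda^{-n}/\mathrm{vol}\,X$. By Lemma 11, for large $j$ there is $c_1\le\lambda^{-n}/\mathrm{vol}\,X$ with
$$c_1\omega_r\sum_i|\pi_i(Z\cap B_i)|=\lambda^{-n-1}\kappa .$$
Let $\mu_0\le\mu$ be $c_1$ times Lebesgue measure on the union of the disks. Under $\mu_0$, the radial coordinate is distributed as $\lambda^{-n-1}\mathfrak m$ on $[0,t_\varepsilon+2/L]$.

Let $y$ be admissible for $(\varepsilon/\lambda,M)$. On each disk, move the $\mu_0$-mass at radius $t$ along its ray to radius $y(t)$. Leave $\mu-\mu_0$ in place. For finite $M$, the image of $\mu_0$ is at most $M\mu_0$, because $y^r-t^r/M$ is nondecreasing. Distances in $X$ are at most $\lambda$ times coordinate distances. The resulting law is therefore feasible.

For large $j$ we have $\sqrt{L^2+2}\le\lambda L$. By Lemma 5, the loss at the destination is then at least $\phi(\lambda^2Ly(t))$. By Lemma 9, this expression vanishes for $t$ beyond the disk radius. Taking the supremum over $y$ and using (15) gives
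$$\mathcal D(W)\ge\lambda^{-n-1}\mathcal E(\lambda^2L,\varepsilon/\lambda,M)\ge\lambda^{-n-1-2r}\mathcal E(L,\varepsilon,M).$$
Let $\lambda\downarrow1$. □

### B.5 A MATCHING CONSTRUCTION

**Lemma 12 (Optimal profile away from a smaller set).** *Fix $\lambda>1$. There are 1-Lipschitz functions $\theta,\zeta\ge0$ on $X$ with the following properties.*

1. *Near $0$, the law of $\theta$ has a continuous density asymptotic to $r\kappa_1t^{r-1}$, where $0<\kappa_1<\lambda\kappa$.*
2. *For all $t\ge0$, $\mu\{\zeta\le t\}\le Kt^{r+1}$.*
3. *For large $L$, each class of Theorem 3 contains a $\lambda L$-Lipschitz factor with $\ell_W\le\phi(L\theta)+k^2\mathbf 1_{\{\zeta\le K/L\}}$.*

*Proof.* We first separate $k-1$ stable directions from one degenerating direction. Dots denote derivatives along unit tangent vectors. When $k=1$, read $\zeta=1$ and $C=0$.

*The case $r\ge2$.* Take $U$ as in A.4, and put $\theta=\sigma_k(PU)$ and $\zeta=\sigma_{k-1}(PU)$. Lemma 8 gives property 1. Append one orthonormal column to $U$ to form $U^+$. Interlacing gives $\zeta\ge\sigma_k(PU^+)$. Property 2 follows from Lemma 8 at width $m+1$, or from $\zeta=1$ if $m+1=N$.

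On $\{\theta<\zeta/2\}$, write a singular value decomposition $PU=\sum_{i\le k}\sigma_iv_iu_i^\top$ and set
$$C=\sum_{i<k}v_iu_i^\top,\qquad D=\theta\,v_ku_k^\top .$$
The matrix $C/2$ is the off-diagonal block of the projector onto the top $k-1$ eigenvectors of $\left(\begin{smallmatrix}0&PU\\U^\top P&0\end{smallmatrix}\right)$. That cluster has gap at least $\zeta/2$. Hence $C$ is smooth and $\|\dot C\|_F\le K/\zeta$ (Davis & Kahan, 1970).

Put $\Pi_1=P-CC^\top=v_kv_k^\top$ and $\Pi_2=I-C^\top C$. Then $D=\Pi_1PU\Pi_2=\Pi_1PU=PU\Pi_2$, and so
$$\dot D=\Pi_1\dot PU\Pi_2+\dot\Pi_1D+D\dot\Pi_2 .$$
The first term has norm at most $|\dot Pv_k|\le1$. We have shown that
$$\|D\|_F=\theta,\qquad\|\dot C\|_F\le K/\zeta,\qquad\|\dot D\|_F\le1+K\theta/\zeta.\tag{16}$$

*The case $r=1$.* Choose a competitor $f$ in (5) with value $\kappa_1<\lambda\kappa$. Let $\tilde\theta$ be the distance to its zero set, multiplied by the sign of $f$. The function $\theta=|\tilde\theta|$ descends to $X$. Normal coordinates around the zero set give property 1.

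Now let $U=[e_1,\dots,e_{k-1},0]$ and $\zeta=\sigma_{k-1}(PU)$. Exchanging the roles of the fixed and the random subspace, Lemma 8 at rank $k-1$ and width $k$ gives property 2.

On $\{\zeta>0\}$, let $C$ be the rank-$(k-1)$ polar factor of $PU$. Let $v_k$ complete its nonzero columns to a positive orthonormal basis of the oriented plane $x$. The matrix $D=[0,\dots,0,\tilde\theta v_k]$ does not depend on the orientation. As before, $\|\dot C\|_F$ and $|\dot v_k|$ are at most $K/\zeta$. Thus (16) holds almost everywhere, and again $D=\Pi_1D\Pi_2$.

*The profile.* Put $\alpha=1$ for $\mathcal W_\le$, and $\alpha=\sqrt{(k-\beta^2)/(k-1)}$ for $\mathcal W_=$. In both cases
$$(k-1)\alpha'^2+\beta'^2\le1,\qquad\beta(u)\le u,\qquad0\le\alpha^2-1\le1-\beta^2 .$$
Fix $A\ge6$ and put $h=A/L$. On $\{\zeta>h\}$ define
$$W_0=\alpha(L\theta)\,C+\beta(L\theta)\,D/\theta,$$
where the last term is zero if $\theta=0$. When $r\ge2$, use this formula where $L\theta<3$, and put $W_0=F_{1/L}$ where $L\theta>2$. On the overlap both expressions equal the polar factor of $PU$. The factor $W_0$ satisfies the norm constraint of its class. Its loss is exactly $\phi(L\theta)$, and $\langle W_0,U\rangle\ge0$.

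Write $u=L\theta$ and $\widehat D=D/\theta$. The matrices $C$, $\widehat D$ and $\dot{\widehat D}$ are mutually orthogonal. This follows from $\|\widehat D\|_F=1$, $\widehat D=\Pi_1\widehat D\Pi_2$ and $\Pi_1C=C\Pi_2=0$. Therefore
$$\|\dot W_0-\alpha\dot C\|_F^2=\big((k-1)\alpha'^2+\beta'^2\big)\dot u^2+\beta^2\|\dot{\widehat D}\|_F^2\le\dot u^2+u^2\|\dot{\widehat D}\|_F^2=L^2\|\dot D\|_F^2 .$$
By (16), $\|\dot W_0\|_F\le L+K/h$ almost everywhere on $\{u<3\}$. On $\{u>2\}$ the speed is at most $L+1$ if $r\ge2$, by (11), and at most $K/h$ if $r=1$. These constants $K$ do not depend on $A$.

*The cutoff.* Let $\chi=\min\{1,(\zeta/h-1)_+\}$. For $\mathcal W_\le$, set $W=\chi W_0$, extended by zero.

For $\mathcal W_=$, the values of $W_0$ lie in the closed hemisphere centered at $U_*=\sqrt k\,U/\|U\|_F$, on the sphere of radius $\sqrt k$. Set
$$W=\exp_{U_*}(\chi\log_{U_*}W_0),$$
extended by $U_*$. On a hemisphere, this contraction does not increase lengths for fixed $\chi$, and its speed in $\chi$ is at most $\pi\sqrt k/2$.

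In both cases $W$ is continuous, and integration along geodesics gives $\mathrm{Lip}(W)\le L+1+KL/A$. Choose $A$ large, and then $L$ large, to make this at most $\lambda L$. We have $W=W_0$ on $\{\zeta\ge2h\}$ and $\ell_W\le k^2$ everywhere. This proves property 3. □

*Proof of the upper bound in Theorem 3.* Fix $\lambda>1$, take $W$ from Lemma 12, and let $\nu$ be feasible. By (13) and property 2,
$$\nu\{\zeta\le K/L\}\le K\min\big\{ML^{-r-1},\ L^{-r-1}+\varepsilon^{p(r+1)/(p+r+1)}\big\}=o(\Psi^r),\tag{17}$$
uniformly in $M$ and $\nu$. It remains to bound $\int\phi(L\theta)\,d\nu$.

Let $F$ be the distribution function of $\theta$ under $\mu$, and put $H=(F/(\lambda\kappa))^{1/r}$. Property 1 gives $H'(t)\to(\kappa_1/(\lambda\kappa))^{1/r}<1$ as $t\downarrow0$. So $H$ is strictly increasing and 1-Lipschitz on some interval $[0,t_0]$, with $H(0)=0$.

The laws $\theta_\#\mu$ and $\theta_\#\nu$ are at $\mathsf W_p$-distance at most $\varepsilon$ and obey the same cap. Their monotone coupling is optimal. On $[0,t_0]$ it is given by a nondecreasing map $g$. For large $L$ and small $\varepsilon$, (13) gives $\nu\{\theta\le2/L\}<F(t_0)$. Hence all the mass arriving where $\phi(L\,\cdot)$ is positive starts in $[0,t_0]$.

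Put $\tilde g(t)=\min\{g(t),t\}$. For $t'<t\le t_0$ we claim that
$$F(\tilde g(t))-F(\tilde g(t'))\ge\big(F(t)-F(t')\big)/M .$$
This is immediate if $\tilde g(t)=t$ or $M=\infty$. Otherwise it follows from the cap, since the mass of $(t',t)$ is sent into $[g(t'),g(t)]\subset[0,t_0]$.

Define $y=H\circ\tilde g\circ H^{-1}$ on $[0,H(t_0)]$, and $y(t)=t$ afterwards. The map $H$ sends the law of $\theta$ on $[0,t_0]$ to $\lambda\mathfrak m$ on $[0,H(t_0)]$, and it does not increase distances. Together with the claim, this shows that $y$ is admissible for the constant $\lambda\kappa$. Since $H\circ\tilde g\le g$ and $\phi$ is nonincreasing, Lemma 9 gives
$$\int\phi(L\theta)\,d\nu\le\lambda\,\mathcal E(L,\varepsilon,M)\le\lambda^{r+1}\mathcal E(\lambda L,\varepsilon,M).$$

By Theorem 1, the error (17) is $o(\mathcal B(\lambda L,\varepsilon,M))$. Thus
$$(1-o(1))\,\mathcal B(\lambda L,\varepsilon,M)\le\lambda^{r+1}\mathcal E(\lambda L,\varepsilon,M),$$
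uniformly in $M$. Since $\lambda>1$ was arbitrary, this completes the proof of Theorem 3. □
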